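# Differential Soft TD-Learning with a Constant Step Size: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential soft TD-learning is an online algorithm for average-reward Linearly-solvable Markov Decision Processes. Its TD error does not depend on the sampled next state, so we ask whether its step size needs to decay when rewards are deterministic. Let $\alpha$ and $\lambda\alpha$ be constant step sizes for the values and the gain. For $\lambda\ge 1/2$, we prove that the algorithm converges on every communicating problem, from every initialization, if and only if $\alpha<2/(2+\lambda)$. On problems without self-loops the same threshold holds for all $\lambda>0$. Below the threshold, convergence is geometric and regret is bounded, almost surely and with no assumption on exploration. It matters that the updates follow the agent: if states are swept backwards, every constant step size diverges on some problem.

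## 1 Introduction

In a Linearly-solvable Markov Decision Process (LMDP) [11], the agent chooses the distribution of its next state and pays for the relative entropy to a passive dynamics. Infante, Jonsson and Gómez [7] study the average-reward version (ALMDPs) and introduce *differential soft TD-learning* to solve it online. Their hierarchical learner is built from the same updates. They prove that the flat algorithm converges when the step sizes decay and every state is updated with positive frequency.

This algorithm has an unusual feature. The control cost of a transition cancels the value of the state that is reached, so the TD error is known before the next state is drawn. With deterministic rewards, as in the experiments of [7], there is no sampling error to average out. Does the step size have to decay at all, and if not, how large can it be?

The absence of noise does not settle the question. The updates are asynchronous, they feed back through the gain estimate, and they determine which states the agent visits next. A poor estimate can hide part of the state space for a very long time. One would therefore expect the admissible step sizes to depend on the number of states, the mixing time or the initial error. We show that there is a threshold that depends on none of these.

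Our contributions are the following:

- We prove global, almost sure, geometric convergence for $\alpha<2/(2+\lambda)$, with bounded regret (Theorem 1). An additional condition is used only when $\lambda<1/2$ and there are self-loops.
- For a smaller range of step sizes and no self-loops, we bound the mean absolute error over the entire run, with constants that do not depend on the number of states (Theorem 9).
- We show that the threshold is exact, and that no such threshold exists for general update orders (Theorems 10 and 11).

We know of no earlier exact step-size threshold for the global convergence of an online average-reward control algorithm.

## 2 Related work

Abounadi et al. [1] and Wan et al. [13, 14] prove convergence of relative and differential Q-learning by comparing the iterates with a differential equation. Infante et al. [7] adapt this analysis to ALMDPs. These results allow random rewards, which ours do not. They require vanishing step sizes and assumptions on how often each state is updated. Bierkens and Kappen [4] use the same method to study an algorithm that samples from the passive dynamics.

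Asynchronous relative value iteration has long been known to fail in general [3]. Blaser et al. [5] show that on-policy differential TD converges with decaying step sizes that do not use visit counts, and Antrobius and Zhang [2] show that the off-policy version can then diverge. Kim et al. [8] address sensitivity to the step size by making the update implicit. The last three papers concern the evaluation of a fixed policy, where the update is linear and the sampling does not depend on the estimates.

The closest positive results come from adaptive importance sampling. Kollman et al. [9] obtain geometric convergence when the sampling variance vanishes at the solution, and Desai and Glynn [6] discuss related schemes for eigenvalue problems. Those methods update after batches of simulated paths. Our last step, which combines local contraction with repeated chances to enter the contracting region, follows the pattern of [9].

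Our energy function is related to the quadratic Lyapunov function that Tsitsiklis and Van Roy [12] use for the mean dynamics of average-cost TD, but it obeys an exact identity on each transition. Lemma 5 is in the spirit of Meshulam's theorem [10] that arbitrary sequences of projections onto finitely many affine subspaces stay bounded.

## 3 Background

We write $\mathbf 1_s$ for the indicator vector of a state $s$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{sp}(u)=\max u-\min u$.

### 3.1 Average-reward LMDPs

An ALMDP $\mathcal L=\langle\mathcal S,\mathcal P,\mathcal R\rangle$ consists of a set of $n$ states, a passive dynamics $\mathcal P(s'|s)$ and rewards $\mathcal R(s)$. A pair $(s,s')$ is an *edge* if $\mathcal P(s'|s)>0$, and a *self-loop* if moreover $s=s'$. We make two assumptions throughout.

**Assumption 1.** $\mathcal L$ is communicating, i.e. its graph is strongly connected.

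**Assumption 2.** The state reward observed in $s$ is exactly $\mathcal R(s)$.

Fix $\eta>0$. By the Perron–Frobenius theorem, the equation

$$v(s)+\rho=\mathcal R(s)+\frac1\eta\log\sum_{s'}\mathcal P(s'|s)e^{\eta v(s')}\tag{1}$$

determines the optimal gain $\rho$, and the optimal value function $v$ up to a constant. The optimal policy is

$$\pi(s'|s)=\mathcal P(s'|s)\,e^{\eta(\mathcal R(s)-\rho+v(s')-v(s))}.\tag{2}$$

### 3.2 Differential soft TD-learning

We study the algorithm of [7] with constants $\alpha,\lambda>0$, and write $\beta=\lambda\alpha$.

> **Algorithm 1.** Given $s_0,v_0,\rho_0$, repeat for $t=0,1,\dots$
>
> 1. Draw $s_{t+1}\sim\pi_t(\cdot|s_t)$, where $\pi_t(s'|s)\propto\mathcal P(s'|s)e^{\eta v_t(s')}$.
> 2. Receive $r_t=\mathcal R(s_t)-\frac1\eta\log\frac{\pi_t(s_{t+1}|s_t)}{\mathcal P(s_{t+1}|s_t)}$.
> 3. Set $\delta_t=r_t-\rho_t+v_t(s_{t+1})-v_t(s_t)$.
> 4. Set $v_{t+1}=v_t+\alpha\delta_t\mathbf 1_{s_t}$ and $\rho_{t+1}=\rho_t+\beta\delta_t$.

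As observed in [7],

$$\delta_t=\mathcal R(s_t)-\rho_t+\frac1\eta\log\sum_{s'}\mathcal P(s'|s_t)e^{\eta v_t(s')}-v_t(s_t).\tag{3}$$

Thus $\delta_t$ is measurable with respect to the history $\mathcal F_t$ generated by $s_0,\dots,s_t$. The triple $(s_t,v_t,\rho_t)$ is a time-homogeneous Markov chain, and $\rho_t-\lambda\sum_s v_t(s)$ is conserved. We let $v_\infty$ be the solution of (1) with $\rho-\lambda\sum_s v_\infty(s)=\rho_0-\lambda\sum_s v_0(s)$.

## 4 Convergence with a Constant Step Size

**Theorem 1.** *Suppose that*

$$\alpha<\frac{2}{2+\lambda}.$$

*If $\mathcal L$ has a self-loop, suppose also that $\alpha<2\lambda/(1+\lambda^2)$, which is automatic when $\lambda\ge1/2$. Then there is $\theta<1$, depending only on $\mathcal L,\eta,\alpha,\lambda$, such that from every initialization, almost surely,*

$$|\rho_t-\rho|+\|v_t-v_\infty\|=O(\theta^t)\qquad\text{and}\qquad\sup_T\Big|T\rho-\sum_{t<T}r_t\Big|<\infty .$$

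The constant in $O(\cdot)$ and the regret bound are random. For $\lambda=1$, the condition is simply $\alpha<2/3$.

Self-loops can also be removed by at most doubling the table. Split each state with a self-loop into two copies, let its self-transition switch copies, and direct the other incoming edges to the first copy. This preserves Assumption 1 and the optimal gain and values.

The proof has three parts. We derive an energy identity, use it to show that the algorithm settles with positive probability from any bounded configuration, and then show that the iterates are bounded.

In all proofs we take $\eta=1$, which amounts to multiplying rewards, values and gains by $\eta$. The letters $c,C$ denote positive constants that depend only on $\mathcal L,\alpha,\lambda$ and may change between occurrences. A subscript, as in $C_R$, indicates a further dependence.

### 4.1 An energy identity

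An agent with poor estimates can spend a long time in a subset of the states, so we need coordinates adapted to each subset. Call a nonempty set $A\subseteq\mathcal S$ *irreducible* if for all $s,s'\in A$ there is a path of positive length from $s$ to $s'$ inside $A$. Restricting (1) and (2) to $A$, the Perron–Frobenius theorem gives $\rho^A$, $v^A$ and a stochastic matrix $\pi^A$ on $A$. For $A=\mathcal S$ these are $\rho$, $v$ and $\pi$.

When $s_t\in A$, define the scalar $x_t$ and the vectors $u_t,q_t\in\mathbb R^A$ by

$$x_t=\frac{\rho_t-\rho^A}{\beta},\qquad u_t=v_t-v^A-\text{const},\qquad q_t=u_t-\alpha x_t\mathbf 1_{s_t},$$

where the constant is chosen so that $\sum_{s\in A}q_t(s)=0$. Since $x_{t+1}=x_t+\delta_t$, this constant does not change while the agent stays in $A$. For $A=\mathcal S$ we have $u_t=v_t-v_\infty$. The *energy* is

$$V_t=\frac1\alpha\|q_t\|^2+(1-\alpha)x_t^2.\tag{4}$$

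As $\alpha<1$, it is within constant factors of $\|u_t\|^2+x_t^2$.

Let $p_t=\pi_t(\mathcal S\setminus A|s_t)$ be the probability of leaving $A$, and let $h_t=-\log(1-p_t)$. Equation (3) becomes

$$\delta_t=\log\sum_{s'\in A}\pi^A(s'|s_t)e^{u_t(s')}-u_t(s_t)-\beta x_t+h_t.\tag{5}$$

If $p_t\le1/2$ then $h_t\le2p_t$. If in addition $s_{t+1}\in A$, it follows that

$$\sqrt{V_{t+1}}\le C\big(\sqrt{V_t}+p_t\big).\tag{6}$$

Conditioned on staying in $A$, the next state has law $\bar\pi_t(s')\propto\pi^A(s'|s_t)e^{u_t(s')}$. Hoeffding's lemma gives

$$\max\Big\{\mathrm{KL}\big(\bar\pi_t\,\|\,\pi^A(\cdot|s_t)\big),\ \mathrm{KL}\big(\pi^A(\cdot|s_t)\,\|\,\bar\pi_t\big)\Big\}\le\frac{\operatorname{sp}(u_t)^2}{8}\le CV_t.\tag{7}$$

**Lemma 2.** *Suppose that $s_t,s_{t+1}\in A$. Let $I_t=\mathbb I\{s_{t+1}=s_t\}$, and put*

$$\gamma_t=1-\alpha-\beta+\alpha I_t,\qquad \xi_t=\log\frac{\pi_t(s_{t+1}|s_t)}{\pi^A(s_{t+1}|s_t)}.$$

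*Then*

$$q_{t+1}=q_t+\alpha x_{t+1}(\mathbf 1_{s_t}-\mathbf 1_{s_{t+1}}),\tag{8}$$

$$d_t:=q_t(s_{t+1})-q_t(s_t)=\xi_t+x_{t+1}-\gamma_tx_t,\tag{9}$$

$$V_{t+1}-V_t=-Q_t-2\xi_tx_{t+1},\tag{10}$$

*where $Q_t=(1-\alpha+2\alpha I_t)x_{t+1}^2-2\gamma_tx_tx_{t+1}+(1-\alpha)x_t^2$. Under the conditions of Theorem 1, $|\gamma_t|\le1$ and $Q_t\ge c_0(x_t^2+x_{t+1}^2)$ for a constant $c_0>0$.*

*Proof.* Equation (8) follows from $u_{t+1}=u_t+\alpha\delta_t\mathbf 1_{s_t}$ and $x_{t+1}=x_t+\delta_t$. The definitions of $\delta_t$ and $\pi^A$ give

$$\xi_t=u_t(s_{t+1})-u_t(s_t)-\delta_t-\beta x_t.$$

Substituting $u_t(s_{t+1})-u_t(s_t)=d_t-\alpha(1-I_t)x_t$ yields (9). By (8),

$$V_{t+1}-V_t=-2x_{t+1}d_t+2\alpha(1-I_t)x_{t+1}^2+(1-\alpha)(x_{t+1}^2-x_t^2),$$

and inserting (9) yields (10).

For $I_t=0$, the form $Q_t$ is positive definite when $|1-\alpha-\beta|<1-\alpha$, which is the condition $\alpha<2/(2+\lambda)$. For $I_t=1$, it is positive definite when $(1-\beta)^2<1-\alpha^2$, which is the condition $\alpha<2\lambda/(1+\lambda^2)$. In both cases $|\gamma_t|\le1$. ∎

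Each step thus moves error along the edge that the agent traverses and dissipates $Q_t$. The difficulty is the last term of (10), whose conditional mean is nonnegative whenever the gain is underestimated.

We first show that the dissipation detects all of the energy. Let $\ell=n^2$. From each state of $A$, fix a *tour*: a path of $\ell$ steps inside $A$ that departs from every state of $A$ at least once.

**Lemma 3.** *Suppose that $V_t\le R$ and that the agent follows the tour from $s_t$, with $p_k\le1/2$ for $t\le k<t+\ell$. Then*

$$\sum_{k=t}^{t+\ell-1}\big(x_k^2+x_{k+1}^2+p_k\big)\ge c_RV_t.$$

*Proof.* Call the sum $\varepsilon^2$. Along the tour, $|x_k|\le\varepsilon$, $|\delta_k|\le2\varepsilon$ and $h_k\le2\sqrt{p_k}\le2\varepsilon$. Hence $\|u_k-u_t\|_\infty\le2\ell\varepsilon$. Applying (5) at a visit to each $s\in A$ gives

$$\log\sum_{s'\in A}\pi^A(s'|s)e^{u_t(s')}\ge u_t(s)-C\varepsilon .$$

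Let $f=\max u_t-u_t$, so that $0\le f\le C\sqrt R$. Then

$$\sum_{s'\in A}\pi^A(s'|s)\big(1-e^{-f(s')}\big)\le f(s)+C\varepsilon,$$

and so $f(s')\le C_R(f(s)+\varepsilon)$ for every edge $(s,s')$ inside $A$. Starting from a state where $f=0$, we obtain $\operatorname{sp}(u_t)\le C_R\varepsilon$. Since $\sum_s u_t(s)=\alpha x_t$, this gives $V_t\le C_R\varepsilon^2$. ∎

### 4.2 Settling inside a set of states

**Lemma 4.** *Let $A$ be irreducible, $s_0\in A$ and $V_0\le R$. Let $\sigma\le\infty$ be the first time with $s_\sigma\notin A$. Then*

$$\Pr\Big(\sum_{t<\sigma}V_t\le C_R\Big)\ge c_R.$$

*Proof.* We change the sampling so that the last term of (10) has a favorable sign, and show that the change costs finite relative entropy. Under the new law $\Pr^\circ$, the estimates are still updated using (3). For $t<\sigma$, the next state is drawn from a distribution $\nu_t$ defined as follows.

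1. If $p_t>1/2$, then $\nu_t$ is $\pi_t(\cdot|s_t)$ conditioned on leaving $A$.
2. If $p_t\le1/2$ and $x_{t+1}\ge0$, then $\nu_t=\pi_t(\cdot|s_t)$.
3. If $p_t\le1/2$ and $x_{t+1}<0$, then $\nu_t$ equals $\pi_t(\cdot|s_t)$ outside $A$ and $(1-p_t)\pi^A(\cdot|s_t)$ on $A$.

This is well defined because $x_{t+1}=x_t+\delta_t$ is known before the draw.

*Drift.* Conditioned on staying in $A$, the mean of $\xi_t+h_t$ is $\mathrm{KL}(\bar\pi_t\|\pi^A)\ge0$ in case 2 and $-\mathrm{KL}(\pi^A\|\bar\pi_t)\le0$ in case 3. In both cases the conditional mean of $-2\xi_tx_{t+1}$ is therefore at most

$$2h_tx_{t+1}\le\frac{c_0}2x_{t+1}^2+\frac{4p_t}{c_0},$$

where we used $h_t^2\le2p_t$. Let $W_t=V_t+1+4/c_0$ for $t<\sigma$. Let $D_t=1$ in case 1, and $D_t=p_t+\frac{c_0}4(x_t^2+x_{t+1}^2)$ in cases 2 and 3. Put $W_t=D_t=0$ for $t\ge\sigma$. By (10),

$$\mathbb E^\circ[W_{t+1}|\mathcal F_t]\le W_t-D_t.$$

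Set $R'=4(R+1+4/c_0)$, and let $\tau$ be the first time with $t=\sigma$ or $W_t>R'$. Then $\mathbb E^\circ\sum_tD_t\le R'$, and the maximal inequality gives $\Pr^\circ(\tau<\sigma)\le1/4$.

*Total energy.* At a time $t<\tau$, consider following the tour from $s_t$ until it ends or case 1 arises. By (6), the energy stays below $C_R$ along the way. Each prescribed step has probability at least $\frac12\pi^A(s_{k+1}|s_k)e^{-\operatorname{sp}(u_k)}\ge c_R$. If case 1 arises, some $D_k$ equals $1\ge V_t/R'$. Otherwise Lemma 3 applies. Hence

$$\mathbb E^\circ\Big[\sum_{k=t}^{t+\ell-1}D_k\,\Big|\,\mathcal F_t\Big]\ge c_RV_t\qquad\text{on }\{t<\tau\}.$$

Summing over $t$ gives $\mathbb E^\circ\sum_{t<\tau}V_t\le m$ for some $m=C_R$. By Markov's inequality, the event $E=\{\tau=\sigma,\ \sum_{t<\tau}V_t\le4m\}\in\mathcal F_\tau$ has $\Pr^\circ(E)\ge1/2$.

*Change of measure.* The relative entropy of $\nu_t$ with respect to $\pi_t(\cdot|s_t)$ is at most $\log2$ in case 1, which occurs at most once. It is zero in case 2, and at most $CV_t$ in case 3 by (7). By the chain rule, the relative entropy of $\Pr^\circ$ with respect to $\Pr$ on $\mathcal F_\tau$ is at most $\log2+Cm$. The data processing inequality gives

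$$\Pr\nolimits^\circ(E)\log\frac1{\Pr(E)}\le2\log2+Cm,$$

so $\Pr(E)\ge c_R$. ∎

### 4.3 Boundedness of the iterates

From now on, the coordinates refer to $A=\mathcal S$ unless they carry a superscript. Let $B\ge1$ be such that $\pi(s'|s)\ge e^{-B}$ on every edge. Then $\xi_t\le B$. We measure the size of step $t$ by

$$Z_t=\max\{|x_t|,|x_{t+1}|,|\xi_t|\},$$

so that $|d_t|\le3Z_t$ by (9).

**Lemma 5.** *There is a constant $K$ with the following property. For every $G\ge B$ there is a function $\Phi^G_t\ge0$ of $(s_t,v_t,\rho_t)$ such that $V_t\le2\Phi^G_t+KG^2$ and:*

*(a) if $\min\{|x_{t+1}|,|\xi_t|\}\le G$, then $\Phi^G_{t+1}\le\Phi^G_t-\mathbb I\{Z_t\ge KG\}$;*

*(b) on every step, $\Phi^G_{t+1}\le\Phi^G_t+K(\xi_t^2+G^2)$.*

The function $\Phi^G$ groups states with similar errors and ignores transfers within a group. Its construction and the proof are in Appendix A.

**Corollary 6.** *Let $\epsilon(G)=\sup_{g\ge G}(1+2Kg^2)e^{-g}$, which tends to zero as $G\to\infty$. For all $G\ge B$ and $T$,*

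$$\mathbb E\,\#\{t<T:Z_t\ge KG\}\le\Phi_0^G+\epsilon(G)\,\mathbb E\,\#\{t<T:|x_{t+1}|>G\}.$$

*Proof.* Lemma 5 and $\xi_t\le G$ imply

$$\mathbb I\{Z_t\ge KG\}\le\Phi^G_t-\Phi^G_{t+1}+\mathbb I\{|x_{t+1}|>G\}\,\mathbb I\{\xi_t<-G\}\,(1+2K\xi_t^2).$$

The variable $x_{t+1}$ is $\mathcal F_t$-measurable. A successor $s'$ that gives $\xi_t=-g$ has probability $\pi(s'|s_t)e^{-g}$. Take expectations and sum over $t$. ∎

So large steps are controlled by the times at which the gain estimate is far off. We next prove a bound in the other direction. Let

$$X=1+\max_{A\text{ irreducible}}|\rho^A-\rho|/\beta,$$

and call a time $t$ *active* if $|x_t|>X$. Call it *$(g,g')$-separated* if none of the $n$ numbers $|x_t|$ and $|q_t(s)-q_t(s_t)|$, $s\ne s_t$, lies in $(g,g']$.

**Lemma 7.** *For every $g\ge0$ there is an integer $M_g\ge1$ such that the following holds for all $g'>\max\{g,4M_g\}$. Suppose that $t$ is $(g,g')$-separated, and let $\tau\le\infty$ be the first time $k\ge t$ with $Z_k\ge g'/4$. Then, with probability at least $1/M_g$ given $\mathcal F_t$, at most $M_g$ times in $[t,\tau]$ are active.*

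*Proof.* If $|x_t|>g'$, then $\tau=t$ and there is nothing to prove. So let $|x_t|\le g$. Put $\mathcal C=\{s:|q_t(s)-q_t(s_t)|\le g\}$, and let $\sigma>t$ be the first time the agent is outside $\mathcal C$. We find an event of probability at least $c_g$ on which

- at most $C_g$ times in $[t,\sigma)$ are active, and
- $|q_k(s_k)-q_t(s_t)|\le C_g$ for $t\le k<\sigma$.

This suffices, with $M_g\ge\max\{C_g,1/c_g\}$. Indeed, if $\sigma<\infty$, then $q_{\sigma-1}(s_\sigma)=q_t(s_\sigma)$ by (8). Separation gives $3Z_{\sigma-1}\ge|d_{\sigma-1}|\ge g'-M_g\ge3g'/4$, and so $\tau<\sigma$.

In the graph induced on $\mathcal C$, choose a shortest path from $s_t$ to a strongly connected component $A$ that has no edge into $\mathcal C\setminus A$. We require the agent to follow this path, except that it must leave $\mathcal C$ if, before it reaches $A$, the probability of leaving exceeds $1/2$.

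While that probability is at most $1/2$, $\delta_k$ is within $\log2$ of

$$\log\sum_{s'\in\mathcal C}\pi(s'|s_k)e^{u_k(s')}-u_k(s_k)-\beta x_k,$$

where the weights $\pi(s'|s_k)$ have total between $e^{-B}$ and $1$. By induction over fewer than $n$ steps, $|x_k|$ and $|q_k(s)-q_t(s_t)|$, $s\in\mathcal C$, stay below $C_g$. Each required step therefore has probability at least $c_g$. If the agent leaves $\mathcal C$ during this phase, both properties hold. They also hold if $A$ is not irreducible, because $A$ is then a single state with no successor in $\mathcal C$.

Otherwise the agent reaches the irreducible set $A$ with $V^A\le C_g$, and leaving $A$ means leaving $\mathcal C$. By Lemma 4, with probability at least $c_g$, the sum of $V^A_k$ from arrival until time $\sigma-1$ is at most $C_g$. At an active time we have $|x_k^A|>1$ and thus $V_k^A>1-\alpha$, which gives the first property. The second follows because

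$$q_k(s_k)=q_k^A(s_k)+v^A(s_k)-v(s_k)+\text{const}$$

throughout the stay in $A$. ∎

Since $M_g$ does not depend on $g'$, we can choose scales for which the two bounds combine.

**Lemma 8.** *The expected number of active times is finite.*

*Proof.* Let $g_0=0$. For $j=0,\dots,n$, write $M_j$ for $M_{g_j}$ and choose $g_{j+1}>\max\{g_j,4M_j\}$ so large that $G_j=g_{j+1}/(4K)$ satisfies

$$G_j\ge\max\{B,X\},\qquad M_j^2\,\epsilon(G_j)\le\frac1{2(n+1)}.$$

There are $n+1$ disjoint intervals $(g_j,g_{j+1}]$ and only $n$ numbers in the definition of separation. Every time is therefore $(g_j,g_{j+1})$-separated for some $j$. Call the least such $j$ its *type*. Fix $T$, let $N_j$ be the expected number of active times $t\le T$ of type $j$, and let $N=\sum_jN_j\le T+1$.

For a fixed $j$, cut time into blocks, ending a block at each $k$ with $Z_k\ge g_{j+1}/4=KG_j$. Blocks begin at stopping times. Let $Y$ be the number of active times of type $j$ in a block. Applying Lemma 7 at the $(iM_j+1)$-th such time gives

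$$\Pr\big(Y>(i+1)M_j\,\big|\,Y>iM_j\big)\le1-1/M_j,$$

also conditionally on the history at the start of the block. So $Y$ has conditional mean at most $M_j^2$.

The number of blocks that begin by time $T$ is $1+\#\{t<T:Z_t\ge KG_j\}$. Corollary 6 and $G_j\ge X$ give

$$N_j\le M_j^2\big(1+\Phi_0^{G_j}+\epsilon(G_j)N\big).$$

Summing over $j$, we obtain $N\le2\sum_jM_j^2(1+\Phi_0^{G_j})$, which does not depend on $T$. ∎

### 4.4 Proof of Theorem 1

*Convergence.* Take $G=\max\{B,X\}$. By Lemma 8, almost surely $|x_{t+1}|\le G$ for all large $t$. By Lemma 5(a), $\Phi^G_t$ is eventually non-increasing, so $\sup_tV_t<\infty$.

Let $E=\{\sum_tV_t<\infty\}$. Lemma 4 with $A=\mathcal S$ gives $\Pr(E|\mathcal F_t)\ge c_R$ whenever $V_t\le R$. By Lévy's zero-one law, $\Pr(E|\mathcal F_t)$ converges to the indicator of $E$. Hence $E$ holds almost surely, and $V_t\to0$.

*Rate.* Here $p_t=0$, so (6) gives $V_{t+1}\le CV_t$. By (7), $|\mathbb E[\xi_tx_{t+1}|\mathcal F_t]|\le CV_t^{3/2}$. When $V_t\le1$, the agent follows the tour with probability at least $c$. Then (10) and Lemma 3 yield

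$$\mathbb E[V_{t+\ell}|\mathcal F_t]\le(1-c)V_t+CV_t^{3/2}.$$

So there are $R_0>0$ and $\kappa\in(0,1)$ such that $\mathbb E[V_{t+\ell}|\mathcal F_t]\le\kappa V_t$ whenever $V_t\le R_0$. For each $i_0$, the process

$$\kappa^{-i}\,V_{i\ell}\prod_{j=i_0}^{i-1}\mathbb I\{V_{j\ell}\le R_0\},\qquad i\ge i_0,$$

is a nonnegative supermartingale, and hence is almost surely bounded. As $V_t\to0$, there is an $i_0$ for which the product is always one. Therefore $V_t=O(\kappa^{t/\ell})$, and we can take $\theta=\kappa^{1/(2\ell)}$.

*Regret.* By (2), $\rho-r_t=\xi_t+v(s_{t+1})-v(s_t)$. The last two terms telescope, and $|\xi_t|\le\operatorname{sp}(u_t)=O(\theta^t)$ is summable. ∎

## 5 The Error Before Convergence

The constants in Section 4 can be very large. For somewhat smaller step sizes, a separate argument gives an explicit bound on how far the error can rise.

**Theorem 9.** *Suppose that $\mathcal L$ has no self-loops, $\beta\le1$ and $\alpha(1+\beta)\le1$. Let $D=\|v_0-v_\infty\|_\infty+|\rho_0-\rho|/\beta$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$,*

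$$\sup_t\ \frac1n\sum_s|v_t(s)-v_\infty(s)|\le\frac2{1-\alpha}\Big(D+\frac1\eta\log\frac2\varepsilon\Big).$$

*Proof.* Let $w_t=u_t(s_t)$, $m_t=w_t-x_t$ and $\bar w_t=w_t+\delta_t+\beta x_t$. Since $s_{t+1}\ne s_t$, the formula for $\xi_t$ in the proof of Lemma 2 gives

$$\begin{aligned}
u_{t+1}(s_t)&=(1-\alpha-\alpha\beta)w_t+\alpha\bar w_t+\alpha\beta m_t,\\
w_{t+1}&=\bar w_t+\xi_t,\\
m_{t+1}&=(1-\beta)m_t+\beta w_t+\xi_t.
\end{aligned}$$

Define

$$Y_t=\sum_{s\ne s_t}e^{-u_t(s)}+(1-\alpha)e^{-w_t}+\alpha e^{-m_t}.$$

Because $\mathbb E[e^{-\xi_t}|\mathcal F_t]=1$, the conditional mean of $Y_{t+1}-Y_t$ is

$$e^{-u_{t+1}(s_t)}+\alpha e^{-(1-\beta)m_t-\beta w_t}-(1-\alpha)e^{-w_t}-\alpha e^{-\bar w_t}-\alpha e^{-m_t}.$$

The exponents of the first two terms are convex combinations. After applying Jensen's inequality to both, all terms cancel. So $Y_t$ is a nonnegative supermartingale. With probability at least $1-\varepsilon$, it stays below $Y_0/\varepsilon\le ne^D/\varepsilon$.

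Give the numbers $u_t(s)$ for $s\ne s_t$, $w_t$ and $m_t$ the weights they have in $Y_t$. The weights sum to $n$, and the weighted sum of the numbers is $\sum_su_t(s)-\alpha x_t=0$. Their mean absolute value is thus twice their mean negative part. By Jensen's inequality, the latter is at most $\log(1+Y_t/n)\le D+\log(2/\varepsilon)$. Every entry of $u_t$ has weight at least $1-\alpha$, and the claim follows. ∎

## 6 Counterexamples

Both examples are deterministic cycles with zero reward. They satisfy Assumptions 1 and 2 and have no self-loops. The optimal gain is zero and the optimal values are constant.

**Theorem 10.** *If $\alpha\ge2/(2+\lambda)$, then on the cycle with three states, Algorithm 1 fails to converge to an optimal solution for almost every $(v_0,\rho_0)$. If the inequality is strict, the error grows exponentially.*

*Proof.* The vector $z_t=(v_t(s_t),v_t(s_{t+1}),v_t(s_{t+2}),\rho_t)$ evolves by the linear map

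$$(z^1,z^2,z^3,z^4)\mapsto(z^2,\ z^3,\ z^1+\alpha\delta,\ z^4+\beta\delta),\qquad\delta=z^2-z^1-z^4.$$

The vector $(1,\mu,\mu^2,\lambda(1+\mu+\mu^2))$ is an eigenvector with eigenvalue $\mu$ whenever

$$\chi(\mu):=\mu^3-1-\alpha(\mu-1)+\beta(1+\mu+\mu^2)=0.$$

We have $\chi(-1)=2\alpha+\beta-2\ge0$, and $\chi(\mu)\to-\infty$ as $\mu\to-\infty$. So there is an eigenvalue $\mu\le-1$, with $\mu<-1$ in the strict case.

A corresponding left eigenvector $f$ is orthogonal to the fixed vector $(1,1,1,0)$. Convergence would therefore force $f^\top z_t=\mu^tf^\top z_0$ to tend to zero, which requires $f^\top z_0=0$. ∎

Theorems 1 and 10 together give the threshold stated in the abstract. The next result shows that updating every state equally often is no substitute for following the agent. The order used is the one usually preferred in dynamic programming, in which each state is updated just after its successor.

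**Theorem 11.** *Fix any $\alpha,\lambda>0$. On the cycle $1\to2\to\dots\to n\to1$, apply step 4 of Algorithm 1 with the TD error (3), in the order $n,n-1,\dots,1,n,\dots$. For all large $n$, the iterates are unbounded for almost every $(v_0,\rho_0)$.*

*Proof.* Let $y_t$ be the value written at time $t$, with $y_{-n},\dots,y_{-1}$ the initial values. Then

$$\delta_t=y_{t-1}-y_{t-n}-\rho_t,\qquad y_t=y_{t-n}+\alpha\delta_t,\qquad\rho_{t+1}=\rho_t+\beta\delta_t.$$

For $\mu\ne1$ near $1$, the sequences $y_t=\mu^t$ and $\rho_t=\lambda\mu^t(1-\mu^{-n})/(\mu-1)$ solve this recursion if

$$\mu^n=F(\mu):=\frac{\beta+(1-\alpha)(\mu-1)}{\beta+(1-\alpha/\mu)(\mu-1)}=1-\frac{(\mu-1)^2}\lambda+O(|\mu-1|^3).$$

Let $\omega=e^{2\pi i/n}$. On the disc $|\mu-\omega|\le n^{-2}$ we have $\log F(\mu)=O(n^{-2})$. For large $n$, the map $\mu\mapsto\omega\exp(\frac1n\log F(\mu))$ sends this disc into itself, so it has a fixed point. The fixed point satisfies $\mu^n=F(\mu)$ and $\mu-1=2\pi i/n+O(n^{-2})$. Hence

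$$|\mu|^n=1+\frac{4\pi^2}{\lambda n^2}+O(n^{-3})>1.$$

The real or the imaginary part of this solution is unbounded. The initializations with bounded iterates thus form a proper linear subspace. ∎

## 7 Conclusion

With deterministic rewards, differential soft TD-learning needs neither a decaying step size nor an exploration assumption. For $\lambda\ge1/2$, and for all $\lambda$ in the absence of self-loops, the step sizes that work on every communicating ALMDP are exactly those below $2/(2+\lambda)$.

We have not determined the exact threshold for $\lambda<1/2$ with self-loops. Our results place it between $2\lambda/(1+\lambda^2)$ and $2/(2+\lambda)$. We also give no useful bound on the time before geometric decay begins. Finally, the analysis concerns the flat algorithm. In the hierarchical learner of [7], one update changes the values of many states, so a different energy identity would be needed.

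## References

[1] J. Abounadi, D. Bertsekas and V. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 40, 2001.

[2] D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874, 2026.

[3] D. Bertsekas. Distributed dynamic programming. *IEEE Transactions on Automatic Control*, 27, 1982.

[4] J. Bierkens and B. Kappen. KL-learning: Online solution of Kullback-Leibler control problems. arXiv:1112.1996, 2011.

[5] E. Blaser, J. Wang and S. Zhang. Almost sure convergence of differential temporal difference learning for average reward Markov decision processes. *AISTATS*, 2026. arXiv:2602.16629.

[6] P. Desai and P. Glynn. A Markov chain perspective on adaptive Monte Carlo algorithms. *Winter Simulation Conference*, 2001.

[7] G. Infante, A. Jonsson and V. Gómez. Hierarchical average-reward linearly-solvable Markov decision processes. arXiv:2407.06690, 2024.

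[8] H. Kim, D. D. Cho and E. Laber. Implicit updates for average-reward temporal difference learning. arXiv:2510.06149, 2025.

[9] C. Kollman, K. Baggerly, D. Cox and R. Picard. Adaptive importance sampling on discrete Markov chains. *Annals of Applied Probability*, 9, 1999.

[10] R. Meshulam. On products of contractions. *Discrete Mathematics*, 154, 1996.

[11] E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.

[12] J. Tsitsiklis and B. Van Roy. Average cost temporal-difference learning. *Automatica*, 35, 1999.

[13] Y. Wan, A. Naik and R. Sutton. Learning and planning in average-reward Markov decision processes. *ICML*, 2021.

[14] Y. Wan, H. Yu and R. Sutton. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262, 2024.

## Appendix A: Proof of Lemma 5

### A.1 Preliminaries

We drop the index $t$ and mark time $t+1$ with a prime. All constants below are independent of $G$. Define

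$$y=q+2G\,\mathbf 1_s,\qquad U=\frac1\alpha\|y\|^2+(1-\alpha)x^2=V+\frac{4G}\alpha q(s)+\frac{4G^2}\alpha.$$

By (8),

$$y'=y+(2G-\alpha x')(\mathbf 1_{s'}-\mathbf 1_s).\tag{11}$$

Since $q'(s')-q(s)=d-\alpha(1-I)x'$ and $|d|\le3Z$, equation (10) gives

$$U'-U\le-c_0(x^2+x'^2)+2|\xi x'|+CGZ.\tag{12}$$

For a partition $\mathcal B$ of $\mathcal S$ into $|\mathcal B|$ blocks, let $\Pi_{\mathcal B}$ be the orthogonal projection that averages a vector over each block. With constants $1\le a_n\le\dots\le a_1$, chosen below in that order, put

$$\Psi(y)=\max_{\mathcal B}\Big(\frac1\alpha\|\Pi_{\mathcal B}y\|^2+a_{|\mathcal B|}G^2\Big),\qquad\Phi=\max\{U,\Psi(y)\}.$$

The function $\Psi$ is convex and invariant under permutations of the coordinates. We have $U\le\Phi\le U+a_1G^2$ and $V\le2U+8G^2/\alpha$. Young's inequality in (12) gives $U'-U\le C(\xi^2+G^2)$. Thus the bound on $V$ and part (b) hold once $K$ is large enough in terms of $a_1$.

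For part (a), assume that $\min\{|x'|,|\xi|\}\le G$, so that $|\xi x'|\le GZ$. We distinguish two cases.

### A.2 The case $|\xi|\le2|x|+10G$

Here $Z^2\le8(x^2+x'^2)+200G^2$. By (12), $U'-U\le-c_1Z^2+C_1G^2$, with constants that do not depend on the $a_k$. Writing $\zeta(a)=\sqrt{(a+C_1)/c_1}$, we obtain

$$Z\ge\zeta(a)G\quad\Longrightarrow\quad U'+aG^2\le U.\tag{13}$$

If $Z\ge KG$ with $K\ge\zeta(a_1+1)$, then $\Phi'\le U'+a_1G^2\le\Phi-1$. It remains to show that $\Phi'\le\Phi$ for every $Z$.

Suppose first that $U'>\Psi(y')$. The partition into singletons shows that $x'^2>a_nG^2$. We choose $a_n=\max\{1,\zeta(0)^2\}$, so that (13) gives $\Phi'=U'\le U\le\Phi$.

Otherwise $\Phi'=\Psi(y')$. Let the maximum be attained by a partition $\mathcal B$ with $k$ blocks. If $s$ and $s'$ share a block, then $\Pi_{\mathcal B}y'=\Pi_{\mathcal B}y$ by (11), and $\Phi'\le\Psi(y)\le\Phi$.

Suppose instead that they lie in different blocks, so $k\ge2$. Let $\Delta$ be the difference between the means of $y'$ on these blocks. Comparing $\mathcal B$ with the partition into singletons gives

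$$\|y'-\Pi_{\mathcal B}y'\|^2\le a_kG^2.$$

Merging the two blocks lowers $\|\Pi_{\mathcal B}y'\|^2$ by at most $n\Delta^2$. The optimality of $\mathcal B$ therefore gives $n\Delta^2\ge\alpha(a_{k-1}-a_k)G^2$. Since $y'(s')-y'(s)=d-2\alpha x'+2G$, we conclude that

$$5Z+2G\ \ge\ |y'(s')-y'(s)|\ \ge\ \Big(\sqrt{\alpha(a_{k-1}-a_k)/n}-2\sqrt{a_k}\Big)G.$$

Given $a_k$, we choose $a_{k-1}$ so large that this forces $Z\ge\zeta(a_k)G$. Then (13) gives $\Phi'\le U'+a_kG^2\le U\le\Phi$.

### A.3 The case $|\xi|>2|x|+10G$

Here $|x'|\le G$ and $Z=|\xi|$. Also $\xi<0$, because $\xi\le B\le G$. By (9),

$$-d\ge|\xi|-G-|x|\ge Z/2+4G.$$

Hence $s\ne s'$ and $y(s)-y(s')=2G-d\ge Z/2+6G$.

By (11), the step moves an amount $m=2G-\alpha x'\in[G,3G]$ from the larger coordinate $y(s)$ to the smaller coordinate $y(s')$. As $m\le y(s)-y(s')$, the vector $y'$ is a convex combination of $y$ and the vector obtained by swapping these two coordinates. Convexity and symmetry give $\Psi(y')\le\Psi(y)$. Moreover, $x'^2\le a_nG^2$ implies $U'\le\Psi(y')$. So $\Phi'=\Psi(y')\le\Phi$.

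Finally,

$$\|y\|^2-\|y'\|^2=2m\big(y(s)-y(s')-m\big)\ge GZ.$$

If $Z\ge KG$ with $K\ge a_1+1$, then

$$\Phi'\le\frac1\alpha\|y'\|^2+a_1G^2\le U-G^2\le\Phi-1.$$

This proves part (a) and completes the proof of Lemma 5. ∎
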